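# THE VALUE OF GRADIENT AND HESSIAN INFORMATION FOR SHARP CONVEX MINIMIZATION OVER DISCRETE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many simulation runs are needed to find the minimizer of a function on $\mathbb Z^d$ from distance $D$. The function has a convex Lipschitz extension that grows at least linearly away from an integer minimizer, with known constants, and the noise has bounded variance. The results are worst-case, allow randomized procedures, and hold for fixed $d$ as $D\to\infty$. In units of $\log D/\log\log D$, the number of runs is $2$ when $d=1$ and lies between $2d-2$ and $2d+2$ when $d\ge2$. If runs also return exact subgradients, the number is $d+1$, and Hessians do not reduce it. Derivative information therefore saves nothing to leading order on the line. It never saves more than a factor of two, and the saving tends to two as the dimension grows.

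## 1 INTRODUCTION

The cost of optimizing a simulated system is governed by the number of simulation runs. When a parameter such as an order quantity or a buffer size is poorly known in advance, many of these runs are spent just reaching the vicinity of the optimum.

Gradient-based methods for integer parameters have been developed by Dupač and Herkenrath (1984) and Zhang, Zheng, and Lavaei (2023), among others. To speed up the early iterations, Lim (2009) proposed the Newton–Raphson recursion

$$\theta_{n+1}=\theta_n-\frac cn\,\frac{X_n^+-X_n^-}{H_n}.\tag{1}$$

Here two runs estimate a first difference, and three more update a truncated estimate $H_n$ of the second difference. The rate $1/n$ obtained there, and in Lim (2011), reflects a sharp minimum: the slopes stay bounded away from zero. We ask how fast any procedure can reach such a minimum from distance $D$, and how much gradients and Hessians help. We consider convex objectives with bounded slopes, such as the newsvendor cost on which (1) was tested.

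Fibonacci search (Kiefer 1953), convex line search (Orseau and Hutter 2023), and cutting-plane methods (Nemirovski and Yudin 1983) have guarantees of order $\log D$. Gross and Johnson (1959) and Lemaréchal and Mifflin (1982) used convexity to accelerate search on the line, and Radzik (1992) proved a $\log/\log\log$ bound for the discrete Newton method. The closest work in several dimensions is Charisopoulos and Davis (2022). They obtain superlinear convergence at sharp minima from exact subgradients and a known optimal value, with a rate that depends on a semismoothness modulus. Wang (2025) proves lower bounds under growth conditions, in a dimension that exceeds the number of steps. For general Lipschitz convex functions, Kerger (2026) shows that deterministic methods using only values need nearly $d^2$ evaluations.

The following heuristic suggests what to expect. On the line, two runs locate the tip of a V-shaped function whose slopes are known. Bounded monotone slopes change by only about $1/\log D$ across a typical one of the $\log D$ dyadic scales. Two runs should thus divide the error by about $\log D$.

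In several dimensions the V becomes a cone, whose tip has $d+1$ coordinates, and the cone may be curved. If the current error is $e$, a linear model predicts a run at distance $r$ to within $e^2/r+r/\log D$. This is at best $e/\sqrt{\log D}$, so curvature halves the number of digits gained per run.

Our main result is that no procedure avoids this loss, apart from an additive constant, even though it may learn the cone as it goes. For Lipschitz convex functions with a sharp minimum in fixed dimension, about $(2d-2)\log D/\log\log D$ runs are necessary. A Newton–Raphson algorithm using only noisy values at integer points achieves the constant $2d+2$. As a benchmark, we show that the constant with derivatives is $d+1$. We do not determine the exact constant for values when $d\ge2$.

Section 2 contains the algorithm and the theorems, Section 3 the proofs, and Section 4 an example.

## 2 PROBLEM FORMULATION AND MAIN RESULTS

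We seek the solution $\theta_*$ of

$$\min_{\theta\in\mathbb Z^d}f(\theta),\tag{2}$$

whose optimal value $f_*$ is unknown. A *run* returns a noisy value of $f$ at one integer point. A *procedure* chooses runs adaptively, possibly at random, and then outputs a point. It knows the constants $0<\beta<L$ and $D$ in the assumptions below. Put

$$T=\log D,\qquad \lambda=\log T,\qquad \Lambda=T/\lambda .$$

Write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_d$ for the coordinate vectors. For $x\in\mathbb R^d$, a *reading* $X(x)$ is a new run at an integer point nearest to $x$. The algorithm uses

$$\tau=\frac{\lambda^4}{T},\qquad h=\begin{cases}1/4,&d=1,\\ \lambda/\sqrt T,&d\ge2,\end{cases}\qquad q=\frac{\lambda\tau}{h}.\tag{3}$$

Let $B=\lceil\lambda\rceil$ and $E_b=Dq^{Bb}$, and let $N$ be the largest integer with $E_N\ge T^3$. Let $\alpha=\beta/(8L)$. Fix a finite $\alpha$-net $\{v_j\}$ of the unit sphere and a finite $\alpha$-net $\mathcal M$ of the unit ball. To *halve* $(x,r)$, take readings on $x+r\mathcal M$, move $x$ to the point with the least reading, and replace $r$ by $r/2$.

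**Algorithm**

1. Set $x=0$. Draw $W$ uniformly from $[-\alpha/d,\alpha/d]^d$ and put $u_j=v_j+W$. Perform Steps 2–4 for the blocks $b=0,\dots,N-1$.
2. Put $R=E_b/\tau$ and $\hat F(u)=(X(x+Ru)-X(x))/R$. For every $j$, compute $\psi_j=\hat F(u_j)$ and the vector $g_j$ with entries $(\hat F(u_j+he_i)-\hat F(u_j-he_i))/(2h)$. Select $d+1$ indices whose $g_j$ span a simplex of largest volume.
3. Set $x_0=x$. For $k=0,\dots,B-1$, put $r_k=4dE_bq^k/h$ and solve
$$X(x_k+r_ku_j)=y+r_k\psi_j+g_j\cdot(x_k-x_{k+1}),\qquad j\text{ selected},\tag{4}$$
for $(x_{k+1},y)$. If the system is singular, set $x_{k+1}=x_k$.
4. If $X(x_B+E_{b+1}v_j)\ge X(x_B)+\beta E_{b+1}/2$ for all $j$, set $x=x_B$. Otherwise halve repeatedly from $(x,E_b)$ until the radius is at most $E_{b+1}$.
5. From now on let each reading average $\lceil\sqrt T\rceil$ runs. Halve from $(x,E_N)$ until the radius is below $\bar r=8+4L\sqrt d/\beta$. Output the integer point within $\bar r$ of $x$ that has the least reading.

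We work under three assumptions.

- **B1.** $f$ extends to a convex $L$-Lipschitz function on $\mathbb R^d$, also denoted by $f$.
- **B2.** There is $\theta_*\in\mathbb Z^d$ with $|\theta_*|\le D$ and $f(x)\ge f(\theta_*)+\beta|x-\theta_*|$ for all $x\in\mathbb R^d$.
- **B3.** Given the past, the error of each run has mean zero and variance at most $\sigma^2$.

For $d=1$, B1 and B2 imply the conditions on $f$ in Theorem 1 of Lim (2009). The further condition A6 of that paper requires unbounded slopes and is not assumed here.

Throughout, $d,\beta,L,\sigma$ and $\epsilon\in(0,1)$ are fixed and $D\to\infty$.

**Theorem 1** *Under B1–B3, with probability $1-O(1/\lambda)$ uniformly in $f$ and the noise, the algorithm outputs $\theta_*$ within $(2+\epsilon)\Lambda$ runs if $d=1$, and within $(2d+2+\epsilon)\Lambda$ runs if $d\ge2$.*

**Theorem 2** *Let $d\ge2$. For every procedure making at most $(2d-2-\epsilon)\Lambda$ runs, there is an $f$ satisfying B1 and B2 on which it outputs $\theta_*$ with probability $o(1)$, even without noise.*

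**Theorem 3** *Let $d\ge1$.*

*(a) If each run also returns an exact subgradient, then under B1–B3 some procedure outputs $\theta_*$ within $(d+1+\epsilon)\Lambda$ runs with probability $1-O(1/\lambda)$.*

*(b) Suppose that each run reveals $f$ exactly on a ball of fixed radius about the chosen point. Every procedure making at most $(d+1-\epsilon)\Lambda$ runs succeeds with probability $O(1/\lambda)$ on some $f$ satisfying B1 and B2.*

The lower bounds also hold under any fixed law of independent additive noise, since a procedure could add that noise itself. Theorems 1 and 3(b) give the exact constant $2$ on the line.

## 3 PROOFS

Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. We take $D$ large. Symbols introduced within a proof are local to it.

**Proof of Theorem 1** There are $N=O(T/\lambda^2)$ blocks, each with $O(\lambda^2)$ runs. By Chebyshev's inequality, with probability $1-O(1/T)$ all their readings are within $2T$ of $f$. Assume this event. All radii at which readings are taken in the blocks are at least $T^3$.

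*Correctness.* Suppose that $|x-\theta_*|\le r$ and that readings err by at most $\beta r/8$. Halving selects a point where $f\le f_*+L\alpha r+\beta r/4$, which by B2 is within $r/2$ of $\theta_*$.

Now put $r=E_{b+1}$. If the test in Step 4 passes, every unit vector $v$ satisfies

$$f(x_B+rv)\ge f(x_B)+\beta r/2-L\alpha r-4T>f(x_B),$$

so convexity gives $|x_B-\theta_*|<r$. Conversely, the test passes whenever $|x_B-\theta_*|\le\alpha r$, because the exact differences are then at least $3\beta r/4$.

Thus block $b$ always starts within $E_b$ of $\theta_*$. Since $\log E_N=O(\lambda^2)$, Step 5 takes $O(\lambda^2)$ readings. Their sampling errors are all below $\beta/3$ with probability $1-O(\lambda^2/\sqrt T)$, and rounding adds at most $L\sqrt d/2$. The output is then $\theta_*$.

*Most blocks are regular.* Define

$$F_r(u)=\frac{f(\theta_*+ru)-f_*}{r}.$$

This function is convex and $L$-Lipschitz in $u$, nondecreasing in $r$, and between $\beta|u|$ and $L|u|$. Call block $b$ *regular* if, for all $j$,

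$$F_R(u_j)-F_{E_{b+1}}(u_j)\le\tau,\tag{5}$$

$$\sum_i\big[F_R(u_j+he_i)+F_R(u_j-he_i)-2F_R(u_j)\big]\le\tau.\tag{6}$$

Since $R\le E_{b-1}$, the left sides of (5) sum over $b$ to at most $4L$. So (5) fails in $O(1/\tau)$ blocks.

For a convex $L$-Lipschitz function of one variable, the second difference with step $h$ has integral at most $2Lh^2$ over any interval. Averaging over $W$ shows that (6) fails with probability $O(h^2/\tau)$, which is $O(\lambda^{-2})$ when $d\ge2$.

When $d=1$, the left side of (6) is at most $h$ times the increase in the slope of $f$ on $\theta_*+R[u_j-h,u_j+h]$. These intervals are disjoint for different blocks, so (6) fails in $O(1/\tau)$ blocks. In every dimension, the expected number of irregular blocks is therefore $O(T/\lambda^4)$.

*Regular blocks pass the test.* Let $\bar g_j$ be the exact central difference vector of $F_R$ at $u_j$. For $E_{b+1}\le r\le R$ and $\|w\|_1\le h$, convexity and (6) give

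$$F_r(u_j+w)\le F_R(u_j+w)\le F_R(u_j)+\bar g_j\cdot w+\tau/2.$$

Applying this to $-w$ and using (5) gives

$$F_r(u_j+w)\ge2F_r(u_j)-F_r(u_j-w)\ge F_R(u_j)+\bar g_j\cdot w-5\tau/2.$$

Also $\hat F=F_R+O(\tau)$, because $|x-\theta_*|\le\tau R$. Hence

$$F_r(u_j+w)=\psi_j+g_j\cdot w+O(\tau).\tag{7}$$

If $\|w\|_1\le h/2$, apply (7) at $w\pm he_i/2$. Every subgradient $s$ of $F_r$ at $u_j+w$ then satisfies

$$|s-g_j|=O(\tau/h)=o(1).\tag{8}$$

At $w=0$ we have $s\cdot u_j\ge F_r(u_j)\ge7\beta/8$. Every unit vector $v$ is within $2\alpha$ of some $u_j$, so $\max_jg_j\cdot v\ge\beta/2$. The convex hull of the $g_j$ thus contains a ball of radius $\beta/2$. By Carathéodory's theorem, the selected simplex has volume at least $c$. Since $|g_j|\le2L$, the matrix of (4) has a bounded inverse.

Suppose that $|x_k-\theta_*|\le E_bq^k$. By (7) with $w=(x_k-\theta_*)/r_k$, the pair $(\theta_*,f_*)$ solves (4) up to $O(\tau r_k)$. Consequently

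$$|x_{k+1}-\theta_*|\le C\tau r_k\le CE_bq^{k+1}/\lambda .$$

By induction $|x_B-\theta_*|\le\alpha E_{b+1}$, and the test passes.

*Cost.* Step 3 uses $(d+1)BN\le(d+1)T/\log(1/q)$ runs in total. Here $\log(1/q)\sim\lambda$ for $d=1$, and $\log(1/q)\sim\lambda/2$ for $d\ge2$. All other work takes $O(T/\lambda^2)$ runs, plus $O(\lambda^2)$ for each irregular block. Markov's inequality completes the proof. □

**Proof of Theorem 2** We construct a random cone that is rough at many angular scales, with each scale of roughness slowly renewed as the tip is approached. We then show that success in too few runs would give too short a description of the tip. The use of bumps whose height is the square of their width comes from the entropy bounds of Dudley (1974) and Bronshtein (1976).

*Step 1: a random objective.* Fix $\beta<s_-<s_+<L$. Choose $C_1\ge3$ so that

$$D+\tfrac12(s_++L)(|x|+D)\le L(|x|-D)\quad\text{whenever }|x|\ge C_1D.$$

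Set

$$K=\lceil\log_2((C_1+1)D)\rceil,\qquad \omega^2=\frac{s_+-s_-}{K},\qquad s_k=s_-+k\omega^2,\qquad \omega_j=2^j\omega .$$

Let $J$ be the largest integer with $\omega_J^2\le\omega$. Then $\omega\asymp T^{-1/2}$ and $J\asymp\lambda$. Let $\mathcal N_j$ be a maximal $\omega_j$-separated subset of the unit sphere. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $|y|\le2$ and $0$ on $|y|\ge3$. For $0\le k\le K$ put

$$H_k(y)=\lambda^{-3}\sum_{j=0}^J\sum_{u\in\mathcal N_j}\sum_{i=0}^K\xi_{j,u,i}\,\big(1-|4^{-j}k-i|\big)^+\,\omega_j^2\,|y|\,\chi\Big(\frac{y/|y|-u}{\omega_j}\Big).$$

A *facet* is a pair $(k,v)$ with $v\in\mathcal N_0$, and $k$ is its *level*. With $\Pi_v$ the projection onto $v^\perp$, define the affine function

$$\ell_{k,v}(y)=(s_kv+\nabla H_k(v))\cdot y-\omega^22^k+\lambda^{-3}\omega\,\zeta_{k,v}\cdot(\Pi_vy,\ \omega y,\ \omega2^k).$$

All $\xi_{j,u,i}$ and all coordinates of the vectors $\zeta_{k,v}\in\mathbb R^{2d+1}$ are independent standard normal variables. Independently, choose $z=(\theta_*,f_*)$ uniformly among the integer points with $|\theta_*|\le D$ and $0\le f_*\le D$. Put

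$$\varphi(y)=\max\Big\{\beta|y|,\ \max_{k,v}\ell_{k,v}(y)\Big\},\qquad f(x)=\max\{f_*+\varphi(x-\theta_*),\ L(|x|-D)\}.$$

Let $G$ be the event that all the normal variables are at most $\lambda$ in absolute value. There are $T^{O(1)}$ of them, so $P(G)\to1$. For each $j$ the bumps have bounded overlap. On $G$ we therefore have, uniformly for $1/2\le|y|\le1$,

$$|H_k|=o(\omega),\quad|\nabla H_k|=o(\sqrt\omega),\quad\|\nabla^2H_k\|=o(1),\quad|H_{k+1}-H_k|=o(\omega^2).\tag{9}$$

By homogeneity, $\nabla H_k(v)\cdot v=H_k(v)$. So the gradient $g$ of $\ell_{k,v}$ satisfies

$$g\cdot v=s_k+o(\omega),\qquad|\Pi_vg|=o(\sqrt\omega),\qquad|g|\le s_k+\omega .\tag{10}$$

Also $\ell_{k,v}(0)<0$. Hence $f$ satisfies B1 and B2 on $G$.

Let $y=ru$ with $|u|=1$. We have $\nabla H_k(v)\cdot u=H_k(u)+o(|u-v|^2)$, by Taylor's formula if $|u-v|\le1$ and directly from (9) otherwise. Thus

$$\ell_{k,v}(y)=r(s_k+H_k(u))-\big(\tfrac{s_k}2+o(1)\big)r|u-v|^2-(1+o(1))\omega^22^k+o(\omega^2r).$$

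Suppose that $1\le r\le2^K$. The facet of level $k_0=\lceil\log_2r\rceil$ nearest to $u$ has value above $\beta r$. Comparing it with a maximizing facet $(k,v)$ gives

$$c\,|u-v|^2/\omega^2+(1+o(1))2^{k-k_0}-(1+o(1))(k-k_0)\le C.$$

It follows that $\varphi(y)$ is attained by a facet, and that any such facet satisfies

$$2^k\asymp|y|,\qquad\big|v-y/|y|\big|\le C\omega,\qquad\varphi(y)=s_k|y|+O(\omega2^k).\tag{11}$$

In particular, $y$ determines this facet up to $O(1)$ possibilities.

*Step 2: a counting principle.* By averaging, it suffices to treat deterministic procedures. Runs outside $|x|\le C_1D$ have known values and can be omitted. For any other run $p_t$ we reveal

$$Y_t=f_*+\varphi(y_t),\qquad y_t=p_t-\theta_*,$$

which determines $f(p_t)$. Add a first run at a fixed point with $2D\le|p_1|\le3D$, and a last run at the output. There are now at most $n=\lfloor(2d-2-\epsilon)\Lambda\rfloor+2$ runs.

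On success, let $m+1$ be the first index with $p_{m+1}=\theta_*$. Let $\pi=((k_t,v_t))_{t\le m}$ list maximizing facets, and let $Y=(Y_t)_{t\le m}$. Call a triple $(z,\pi,Y)$ *admissible* if it can arise in this way on $G$.

For fixed $z$ and $\pi$, let $P_{z,\pi}$ be the law of $Y$ when run $t$ is answered by $f_*+\ell_{k_t,v_t}(y_t)$, with no conditioning on $G$. Then

$$P(\text{success},G)\le CD^{-d-1}\sum_{z,\pi}P_{z,\pi}\big((z,\pi,Y)\text{ is admissible}\big).\tag{12}$$

Under $P_{z,\pi}$, the answers are adaptively chosen affine functionals of a standard normal vector. Given the past, $Y_t$ is therefore normal. Its standard deviation $\sigma_t$ is the distance from its coefficient vector to the span of the earlier coefficient vectors.

Let $A_t$ be the affine hull of the earlier runs that have the same facet as run $t$. Call run $t$ *redundant* if $p_t\in A_t$. In that case $Y_t$ follows by affine interpolation.

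A *code* describes each admissible triple to a decoder who knows the procedure. At stage $t$ the decoder knows $Y_1,\dots,Y_{t-1}$, and hence $p_1,\dots,p_t$. It receives messages, each chosen from a finite list that it can compute. If the run is redundant, it must then compute $Y_t$. Otherwise it must name an interval $I_t$ containing $Y_t$, after which it is shown $Y_t$. Initial and final messages are allowed, and at the end the decoder must output $(z,\pi)$.

The *cost* of a triple is the product of all list sizes and of the ratios $|I_t|/\sigma_t$ over nonredundant runs. For every code and every $M$,

$$\sum_{z,\pi}P_{z,\pi}\big((z,\pi,Y)\text{ is admissible with cost}\le M\big)\le M.\tag{13}$$

To see this, run the decoder with each message drawn uniformly from its list and each nonredundant $Y_t$ drawn uniformly from $I_t$. The conditional density of $Y_t$ under $P_{z,\pi}$ is at most $1/\sigma_t$, and redundant values agree in the two experiments. Comparing stage by stage, each term of (13) is at most $M$ times the probability that this random decoder outputs $(z,\pi)$. Those probabilities sum to at most one.

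*Step 3: lower bounds on $\sigma_t$.* Write $r_t=2^{k_t}$. Call two facets $(k,v)$ and $(k',v')$ *$j$-close* if $|k-k'|\le2\cdot4^j$ and $|v-v'|\le4\omega_j$.

If the facet of run $t$ is new, the last coordinate of its vector $\zeta$ has not appeared before. Hence $\sigma_t\ge\lambda^{-3}\omega^2r_t$.

Suppose that it is $j$-close to no earlier facet. Choose $u\in\mathcal N_j$ within $\omega_j$ of $v_t$, and $i$ within $1/2$ of $4^{-j}k_t$. Then $\xi_{j,u,i}$ appears in no earlier answer. Since $\chi=1$ near $(v_t-u)/\omega_j$, its coefficient in $Y_t$ is at least $\frac12\lambda^{-3}\omega_j^2\,v_t\cdot y_t\ge c\lambda^{-3}\omega_j^2r_t$.

For a new facet, let $j\le J$ be the least index for which it is $j$-close to the facet of an earlier run. Call one such run the *witness*. The preceding bounds give

$$\sigma_t\ge\begin{cases}c\lambda^{-3}\omega_j^2r_t,&\text{if a witness exists},\\ c\lambda^{-3}\omega r_t,&\text{otherwise}.\end{cases}\tag{14}$$

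Now suppose that the facet has occurred before. Put $\|e\|=|\Pi_{v_t}e|+\omega|e|$ and $h_t=\min_{p\in A_t}\|p_t-p\|$. We claim that

$$\sigma_t\ge c\lambda^{-3}\omega h_t.\tag{15}$$

Restrict all coefficient vectors to the coordinates of $\zeta_{k_t,v_t}$. Only runs with this facet contribute. Subtract from the vector of run $t$ a combination of theirs, with weights $w_i$. The remainder has length at least

$$c\lambda^{-3}\omega\big(\|e\|+\omega r_t|w|\big),\qquad e=y_t-\sum w_iy_i,\quad w=1-\sum w_i.$$

For any one of these earlier runs $i_0$, the vector $e-wy_{i_0}$ lies in $p_t-A_t$. Also $\|y_{i_0}\|\le C\omega r_t$ by (11). Thus $h_t\le\|e\|+C\omega r_t|w|$, which proves (15).

*Step 4: common messages.* We construct two codes and bound the product of their costs. Call a message *cheap* if its list has size at most $\lambda^C$. Each stage uses a bounded number of cheap messages, including the index $j$, signs, and the case that applies.

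Both codes begin by sending $m$ and the nonincreasing sequence $\rho_t=\min_{i\le t}r_i$. There are at most $n\binom{K+n}{n}\le\lambda^{Cn}$ possibilities.

For $t\ge2$, let $t^*<t$ be the first run with $r_{t^*}=\rho_{t-1}$. Either $r_t=\rho_t$, or (11) gives $r_t\asymp|p_t-p_{t^*}|+\rho_{t-1}$. So $k_t$ can be sent cheaply.

Call level $k$ *crowded* if, for some $j\le J$, more than $\lambda^24^j$ of the $m$ runs have $|k_t-k|\le2\cdot4^j$. Each $j$ makes at most $5n/\lambda^2$ levels crowded, so there are $O(n/\lambda)$ crowded levels.

At the first run in a crowded level, send a point within $\omega r_t$ of $\theta_*$. This has $O(\omega^{-d})$ possibilities, so all such messages together cost $e^{O(n)}$. By (11), the facet of every run in that level can then be sent cheaply. In any other level, it is cheap to name an earlier run with the same facet or to say that there is none. The decoder therefore always knows which earlier runs share the current facet, and it recognizes redundant runs.

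*Step 5: two codes that take turns.* Each decoder keeps a ball containing $\theta_*$. Let the radii after stage $t$ be $a_t$ and $a_t'$, starting with $a_1=a_1'=2^K$. Put

$$b_t=\min(a_t,a_t'),\qquad\Phi_t=a_ta_t'b_t\rho_t.$$

A decoder offered a new ball keeps the smaller of the two. A ball offered at stage $t$ will have radius $R\ge\omega r_t$. Hence $b_t\ge\omega\rho_t$ throughout, and $\Phi_t$ is nonincreasing.

Stage 1 costs at most $\lambda^C/\omega$ in each code, by (14) with $I_1=[0,CD]$. We show that for $t\ge2$, apart from the points sent for crowded levels,

$$\text{the product of the two costs at stage }t\ \le\ \lambda^C\omega^{-2}\,\Phi_{t-1}/\Phi_t.\tag{16}$$

By (11), a decoder whose ball has center $\hat x$ and radius $a$ can predict

$$Y_t=Y_{t^*}+s_{k_t}|p_t-\hat x|-s_{k_{t^*}}|p_{t^*}-\hat x|+O(a+\omega r_t+\omega\rho_{t-1}).\tag{17}$$

If it has just been offered a ball of radius $R$, then $b_t=\min(b_{t-1},R)$. Its interval then has length at most $CR\gamma$, where

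$$\gamma=\max(1,\omega\rho_{t-1}/R)\le\min(\rho_{t-1}/\rho_t,\ b_{t-1}/b_t).\tag{18}$$

Redundant runs need only cheap messages. There are four other cases.

*Case 1: the facet has occurred before.* The decoder knows the restriction to $A_t$ of the affine function $\ell(p)=f_*+\ell_{k_t,v_t}(p-\theta_*)$. With $\bar s=s_{k_t}+\omega$, it computes the extreme Lipschitz extensions (McShane 1934)

$$U_+=\inf_{p\in A_t}\{\ell(p)+\bar s|p_t-p|\},\qquad U_-=\sup_{p\in A_t}\{\ell(p)-\bar s|p_t-p|\}.$$

By (10), $U_-\le Y_t\le U_+$. Let $p$ attain $h_t$, and put $e=p_t-p$. If $e\cdot v_t\ge0$, then (10) gives $\nabla\ell\cdot e\ge\bar s|e|-C\|e\|$, so $Y_t\ge U_+-Ch_t$. Otherwise $Y_t\le U_-+Ch_t$ in the same way.

The ratio $h_t/\operatorname{dist}(p_t,A_t)$ lies in $[\omega,2]$, so $h_t$ can be sent cheaply to within a factor of two. By (15), each code pays at most $\lambda^C/\omega$.

*Case 2: the facet is new, and either its level is crowded or it has no witness.* In a crowded level, both decoders have a ball of radius $R=\omega r_t$ from Step 4. Otherwise, both use the ball of radius $R=Cr_t$ about $p_t$. Either way, (14) gives $\sigma_t\ge c\lambda^{-3}\omega R$. Each code pays at most $\lambda^C\gamma/\omega$, and (18) gives (16).

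In the remaining cases the facet is new, its level is not crowded, and it has a witness $i$. By (11), the directions of $y_t$ and $y_i$ differ by $O(\omega_j)$.

*Case 3: $1/2\le|y_i|/|y_t|\le2$.* Here $|k_i-k_t|\le C$, so the witness can be named cheaply. Moreover, for one choice of sign,

$$Y_t=Y_i\pm s_{k_t}|p_t-p_i|+O(\omega_jr_t).$$

By (14), each code pays at most $\lambda^C/\omega_j\le\lambda^C/\omega$.

*Case 4: $|y_i|/|y_t|\notin[1/2,2]$.* Put $R=\omega_jr_t$. The line through $p_i$ and $p_t$ passes within $CR$ of $\theta_*$, because

$$\frac{|y_i|p_t-|y_t|p_i}{|y_i|-|y_t|}-\theta_*=\frac{|y_i||y_t|}{|y_i|-|y_t|}\Big(\frac{y_t}{|y_t|}-\frac{y_i}{|y_i|}\Big).$$

Only the code with the larger ball uses this fact. Say that $a_{t-1}\ge a'_{t-1}$. The first code pays for three things.

- It names the witness, among at most $\lambda^24^j=\lambda^2\omega_j^2/\omega^2$ runs.
- It names a ball of radius $R$ containing $\theta_*$. The part of its old ball near the line is covered by $C\max(1,a_{t-1}/R)=Ca_{t-1}/a_t$ such balls.
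- It applies (17), at cost at most $C\lambda^3\gamma/\omega_j$.

The second code applies (17) with its old ball. Since $\omega\rho_{t-1}\le b_{t-1}$, its interval has length at most $C(b_{t-1}+R)\le CRb_{t-1}/b_t$. The product of the two costs is therefore at most

$$\lambda^C\cdot\frac{\omega_j^2}{\omega^2}\cdot\frac{a_{t-1}}{a_t}\cdot\frac{\gamma}{\omega_j}\cdot\frac{b_{t-1}}{b_t\,\omega_j}.$$

The powers of $\omega_j$ cancel, and $\gamma\le\rho_{t-1}/\rho_t$. This proves (16).

*Step 6: conclusion.* After stage $m$, each decoder computes $\theta_*=p_{m+1}$. By (11), there remain at most $C\rho_m$ possibilities for the integer $f_*$ and $C^n$ for $\pi$. These are sent last.

We have $\Phi_1\le CD^4$ and $\Phi_m\ge\omega^3\rho_m^2$. Multiplying (16) over the stages bounds the product of the two total costs by $\lambda^{Cn}T^{n+2}D^4$. Every admissible triple thus costs at most $\lambda^{Cn}T^{n/2+1}D^2$ in one of the two codes. Applying (13) to each code and using (12),

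$$P(\text{success},G)\le\lambda^{Cn}T^{n/2+1}D^{1-d}\le D^{-\epsilon/2+o(1)}.$$

Since $P(G)\to1$, the theorem follows. □

**Proof of Theorem 3(a)** Replace (3) by $h=\lambda^{-3}$, $\tau=\lambda^{-4}$, and $q=\lambda^{3d+8}/T$. We still have $h^2/\tau=\lambda^{-2}$, $\tau/h=o(1)$, and $q^B\le\tau$. So the correctness argument, the bound on irregular blocks, and (7)–(8) remain valid.

In Step 3 we now intersect tangent planes, as Charisopoulos and Davis (2022) do. For each selected $j$, draw a fresh $Z$ uniformly from $[-h/(8d),h/(8d)]^d$. Run at an integer point $p_j$ nearest to $x_k+r_k(u_j+Z)$, obtaining a subgradient $s_j$. Then solve the equations

$$y=X(p_j)+s_j\cdot(x_{k+1}-p_j).$$

Suppose that the block is regular and $|x_k-\theta_*|\le E_bq^k$. Put $r=r_k$, $U=u_j+Z+(x_k-\theta_*)/r$, and $U'=(p_j-\theta_*)/r=U+O(T^{-3})$. By (8), $s_j=g_j+o(1)$, so the system has a bounded inverse. Convexity gives

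$$0\le s_j\cdot U'-F_r(U')\le F_r(2U')-2F_r(U')=2\Gamma+O(T^{-3}),$$

where $\Gamma=F_{2r}(U)-F_r(U)$. The residual at $(\theta_*,f_*)$ is therefore $O(r(\Gamma+T^{-2}))$. If $\Gamma\le\lambda^{3d+4}/T$ for every selected $j$, then $|x_{k+1}-\theta_*|\le CE_bq^{k+1}/\lambda$, as before.

Given the past, the mean of $\Gamma$ is at most

$$Ch^{-d}\int_{|u|\le2}\big(F_{2r}(u)-F_r(u)\big)\,du.$$

The intervals $[r_k,2r_k]$ of all steps in all blocks are disjoint, so these integrals sum to $O(1)$. By Markov's inequality, the expected number of regular blocks spoiled by a large $\Gamma$ is $O(T/\lambda^4)$. The cost calculation of Theorem 1 now applies with $\log(1/q)\sim\lambda$. □

**Proof of Theorem 3(b)** We use nested cones, in the manner of Nemirovski and Yudin (1983). Choose finitely many unit vectors $a_j$ such that $\psi(x)=\max_ja_j\cdot x\ge\mu|x|$, where $\mu>\beta/L$. Put

$$K=\lfloor\Lambda\rfloor-1,\qquad w_k=DT^{-k},\qquad s_k=L-k(L-\beta/\mu)/K.$$

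Starting from $x_0=0$ and $c_0=0$, let

$$x_k=x_{k-1}+w_k\xi_k,\qquad c_k=c_{k-1}+w_k(2L+s_k\zeta_k).$$

The $\xi_k$ are uniform in the unit ball and the $\zeta_k$ are uniform in $[0,1]$, all independent, except that $x_K$ is taken to be an integer point nearest to $x_{K-1}$. Set $f=\max_{0\le k\le K}f_k$, where $f_k(x)=c_k+s_k\psi(x-x_k)$.

For $l>k$ we have $|x_l-x_k|\le2w_{k+1}$ and $2Lw_{k+1}\le c_l-c_k\le6Lw_{k+1}$. Hence $f(x_K)=c_K$, and B1–B2 hold with $\theta_*=x_K$. Moreover,

$$f_l(x)-f_k(x)\le8Lw_{k+1}-(s_k-s_l)\mu|x-x_k|.$$

Let $B_k$ be the ball about $x_k$ of radius $r_k=C_0w_k/\lambda$, with $C_0$ a large constant. A run outside $B_k$ reveals only $\max_{l\le k}f_l$. Also $B_0\supset\dots\supset B_{K-1}\ni\theta_*$.

Take a deterministic procedure and count its output as a run. Let $N_k$ be the number of runs in $B_{k-1}\setminus B_k$. We claim that

$$P(\text{success},\ N_k\le d)=O(1/\lambda),\qquad1\le k<K.\tag{19}$$

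The budget forces $N_k\le d$ for at least $cK$ values of $k$, so summing (19) proves the theorem.

To prove (19), condition on the levels below $k$. Then $z=(c_k/s_k,x_k)$ is uniform on a cylinder of radius and height $w_k$, and

$$f_k(x)=s_k\max_j\{a_j\cdot x+(1,-a_j)\cdot z\}.$$

Apply the procedure to $\max_{l\le k}f_l$, and let $p_1,p_2,\dots$ be its runs in $B_{k-1}$. The runs agree with the original ones up to and including the first run in $B_k$. On the event in (19), some $p_i$ with $i\le d+1$ therefore lies in $B_k$.

Let $S_i$ be the set of indices that attain the maximum defining $f_k$ somewhere in the ball revealed at $p_i$. Let $V_i$ be the span of the vectors $(1,-a_j)$ with $j\in S_1\cup\dots\cup S_i$. Call $p_i$ *lucky* if

$$|a\cdot(p_i-x_k)|\le2r_k\quad\text{and}\quad(0,a)\notin V_{i-1}$$

for some $a$ that is a coordinate vector or a difference $a_j-a_{j'}$.

For fixed $S_1,\dots,S_{i-1}$, the point $p_i$ depends only on the projection of $z$ onto $V_{i-1}$. Integrating along the component of $(0,a)$ orthogonal to $V_{i-1}$ bounds the probability of this event by $Cr_k/w_k$. There are boundedly many choices of $a$ and of the sets. So, with probability $1-O(1/\lambda)$, none of $p_1,\dots,p_{d+1}$ is lucky.

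Assume this. For $j,j'\in S_i$ we have $|(a_j-a_{j'})\cdot(p_i-x_k)|\le2r_k$, since the revealed ball has radius below $r_k$. Hence $(0,a_j-a_{j'})\in V_{i-1}$, and by induction $\dim V_i\le i$. If $p_i\in B_k$, then $V_{i-1}$ contains all of $(0,e_1),\dots,(0,e_d)$. Being nonzero, it also contains some $(1,-a_j)$. Its dimension is then $d+1$, which is impossible for $i\le d+1$. This proves (19). □

## 4 AN EXAMPLE

Take the newsvendor costs of Lim (2009), with an integer demand $\xi$:

$$f(\theta)=E\big[3\theta+5(\theta-\xi)^++9(\xi-\theta)^+\big].$$

Then $f(\theta+1)-f(\theta)=14P(\xi\le\theta)-6$, so B1 holds with $L=8$. Suppose that these differences are at least $\beta$ in absolute value, that $|\theta_*|\le D$, and that $81\operatorname{Var}\xi\le\sigma^2$. Then B2 and B3 hold, and Theorem 1 finds $\theta_*$ in $(2+\epsilon)\Lambda$ runs with probability tending to one.

By comparison, recursion (1) with $H_n\ge a$ satisfies

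$$E|\theta_{n+1}-\theta_1|\le(c/a)(L+2\sigma)(1+\log n).$$

With $c$ and $a$ fixed, it needs $e^{\Omega(D)}$ iterations to travel a distance $D$ with probability one half. Better gains cannot close the whole gap. All five runs of an iteration lie within distance one of an integer point. By Theorem 3(b), any procedure that keeps this design needs $(10-o(1))\Lambda$ runs in the worst case under B1 and B2, five times the optimum.

Table 1 collects the bounds.

**Table 1:** Worst-case number of runs under B1–B3, in units of $\log D/\log\log D$

| $d$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| Values only, lower bound | 2 | 3 | 4 | 6 | 18 | 198 |
| Values only, upper bound | 2 | 6 | 8 | 10 | 22 | 202 |
| With exact derivatives | 2 | 3 | 4 | 5 | 11 | 101 |

Derivatives give a strict saving for every $d\ge4$. Our bounds do not decide whether they do for $d=2$ or $d=3$. The entries are asymptotic, and the lower-order costs of the algorithm grow exponentially with $d$, so we make no claim about its performance at moderate $D$.

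## REFERENCES

- Bronshtein, E. M. 1976. ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17:393–398.
- Charisopoulos, V., and D. Davis. 2022. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.
- Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10:227–236.
- Dupač, V., and U. Herkenrath. 1984. On integer stochastic approximation. *Aplikace Matematiky* 29:372–383.
- Gross, O., and S. M. Johnson. 1959. Sequential minimax search for a zero of a convex function. *Mathematics of Computation* 13:44–51.
- Kerger, P. 2026. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335.
- Kiefer, J. 1953. Sequential minimax search for a maximum. *Proceedings of the American Mathematical Society* 4:502–506.
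- Lemaréchal, C., and R. Mifflin. 1982. Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions. *Mathematical Programming* 24:241–256.
- Lim, E. 2009. Newton-Raphson version of stochastic approximation over discrete sets. In *Proceedings of the 2009 Winter Simulation Conference*.
- Lim, E. 2011. On the convergence rate for stochastic approximation in the nonsmooth setting. *Mathematics of Operations Research* 36:527–537.
- McShane, E. J. 1934. Extension of range of functions. *Bulletin of the American Mathematical Society* 40:837–842.
- Nemirovski, A. S., and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.
- Orseau, L., and M. Hutter. 2023. Line search for convex minimization. arXiv:2307.16560.
- Radzik, T. 1992. Newton's method for fractional combinatorial optimization. In *Proceedings of the 33rd Symposium on Foundations of Computer Science*, 659–669.
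- Wang, A. L. 2025. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863.
- Zhang, H., Z. Zheng, and J. Lavaei. 2023. Gradient-based algorithms for convex discrete optimization via simulation. *Operations Research* 71:1815–1834.
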